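\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{property}{Property}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}

\title[MATRIX MEAN DIVERGENCES]{ON MEAN DIVERGENCE MEASURES FOR DENSITY MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Matrix power mean; Mean divergence measures; Quantum
Jensen-Shannon divergence; Hellinger discrimination; Trace inequalities.}

\subjclass[2020]{94A17; 15A45; 47A64; 81P17}

\begin{document}

\begin{abstract}
Taneja's \textit{mean divergence measures} are built from differences
of the harmonic, geometric, arithmetic and square-root means, and they
form a chain of inequalities. We ask which comparisons of this kind
survive for two positive definite density matrices $P$ and $Q$. Let
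$m_t=\Tr\,((P^t+Q^t)/2)^{1/t}$ and $D_t=(m_t-1)/(t-1)$, with limits at
$t=0$ and $t=1$. We prove the sharp inequality $D_t\leqslant D_{1-t}$
for every $t>1/2$. At $t=1$ it bounds the \textit{quantum
Jensen-Shannon divergence} by $1-\Tr\exp\frac12(\ln P+\ln Q)$. We then
find all real orders $s>t$ and $u>v$ for which $m_s-m_t$ is at most a
dimension-free multiple of $m_u-m_v$. For the four orders $-1,0,1,2$
we find all linear inequalities valid in every dimension. They are
generated by five.
\end{abstract}

\maketitle

\section{Matrix Mean of Order $t$}

Let $\mathbb{P}_n$ be the set of positive definite $n\times n$
matrices. The \textit{mean of order $t$} of $P,Q\in\mathbb{P}_n$ is
\begin{equation}\label{mean}
M_t(P,Q)=
\begin{cases}
\left(\dfrac{P^t+Q^t}{2}\right)^{1/t}, & t\neq0,\\[10pt]
\exp\left(\dfrac{\ln P+\ln Q}{2}\right), & t=0.
\end{cases}
\end{equation}
The second line is the limit of the first. Four orders have names:
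\begin{align*}
H&=M_{-1} && \text{harmonic mean;}\\
G&=M_{0} && \text{(log-Euclidean) geometric mean;}\\
A&=M_{1} && \text{arithmetic mean;}\\
S&=M_{2} && \text{square-root mean.}
\end{align*}
Put $m_t=\Tr M_t(P,Q)$. It is known that $m_t$ is non-decreasing in
$t$, and a short proof is included in Property \ref{mono}. In
particular,
\begin{equation}\label{basic}
\Tr H\leqslant\Tr G\leqslant\Tr A\leqslant\Tr S .
\end{equation}

The identity $H^{-1}=P^{-1}AQ^{-1}$ has two consequences needed later.
With $K=(P-Q)/2$,
\begin{equation}\label{AH}
\det A\,\det H=\det P\,\det Q,\qquad H=A-KA^{-1}K .
\end{equation}
The first is what remains for matrices of the scalar relation
$AH=G^2$.

\section{Mean Difference Divergence Measures for Matrices}

Let
\[
\Gamma_n=\{P\in\mathbb{P}_n : \Tr P=1\},\qquad n\geqslant2,
\]
be the set of positive definite \textit{density matrices}. Its
diagonal members are the positive probability distributions. For real
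$s>t$ the \textit{mean divergence measure} of orders $s,t$ is
\[
M_{s,t}(P\|Q)=m_s-m_t .
\]
We usually omit the arguments. The six differences in (\ref{basic})
are written $M_{SA}=M_{2,1}$, $M_{SG}=M_{2,0}$, $M_{GH}=M_{0,-1}$, and
so on. The following measures will also be used.

\medskip
\textbf{$\bullet$ Hellinger and triangular discriminations}
\[
h=M_{AG},\qquad \Delta=2M_{AH}.
\]

\textbf{$\bullet$ Jensen-Shannon divergence}
\[
I=\Tr\left[\frac{P\ln P+Q\ln Q}{2}-A\ln A\right].
\]

\textbf{$\bullet$ Normalized divergence of order $t$}
\[
D_t=\frac{m_t-m_1}{t-1}\quad(t\neq1),\qquad D_1=I .
\]
Thus $D_2=M_{SA}$, $D_0=h$ and $D_{-1}=\frac14\Delta$.
\medskip

For two measures $U$ and $V$ we write $U\lesssim V$ if there is a
constant $c$, independent of $n$, such that $U\leqslant cV$ on
$\Gamma_n\times\Gamma_n$ for all $n$.

For probability distributions, Taneja \cite{tan} proved
\begin{equation}\label{chain}
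M_{GH}\leqslant M_{SA}\leqslant\frac13M_{SH}\leqslant\frac14\Delta
\leqslant\frac12M_{SG}\leqslant h ,
\end{equation}
and compared this chain with $\frac14\Delta\leqslant I\leqslant h$.
Sharp scalar bounds for other orders are due to Wu and Debnath
\cite{wud} and Kouba \cite{kou}. In that setting any two measures
$M_{s,t}$ with $s>0$ are within constant factors of each other,
because the ratio of their generating functions extends to a positive
continuous function on $[0,1]$.

For matrices, $h$ was studied by Bhatia, Gaubert and Jain \cite{bgj},
and $M_{1,t}$ by Lam and Le \cite{lal}; see \cite{bgw} for estimation.
Dinh et al.\ \cite{dhn} introduced $M_{s,t}$ for $s>t\geqslant0$. They
computed its Hessian, and proved joint convexity and the data
processing inequality for $0\leqslant t\leqslant1\leqslant
s\leqslant2$. Virosztek \cite{vir} (for $t=1$) and Sra \cite{sra2}
(for $t\geqslant1/2$) showed that $\sqrt{D_t}$ is a metric.
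Audenaert's trace inequalities \cite{aud} compare $D_t$ with $D_{1/2}$
for a range of $t$. For some quantum $f$-divergences, an inequality
between generating functions carries over to matrices \cite{pet,bht}.
As we shall see, this is not so for differences of matrix means.

Our aim is to decide which inequalities among mean divergence measures
hold without commutativity. To our knowledge this question has not
been treated. The answer has three parts.
\begin{itemize}
\item[(i)] $D_t\leqslant D_{1-t}$ for every $t>1/2$ (Theorem
\ref{dual}). The classical inequalities $M_{SA}\leqslant\frac14\Delta$
and $I\leqslant h$ are the cases $t=2$ and $t=1$.
\item[(ii)] The relation $M_{s,t}\lesssim M_{u,v}$ is decided for all
real $s>t$ and $u>v$ (Theorem \ref{class}), and so are the
corresponding relations with $I$ (Theorem \ref{js}).
\item[(iii)] All linear inequalities among the six differences in
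(\ref{basic}) that hold in every dimension are listed (Theorem
\ref{five}). Of the five links of (\ref{chain}), the second and third
survive. The other three fail with any constant.
\end{itemize}

\section{Petz's $f$-Divergence and Mean Divergence Measures}

Let $P,R\in\mathbb{P}_n$ have eigenvalues $p_i$, $r_j$ and orthonormal
eigenvectors $e_i$, $e_j'$. We call
$\nu_{ij}=|\langle e_i,e_j'\rangle|^2$ the \textit{overlaps} of $P$
and $R$. For any functions $a$ and $b$,
\begin{equation}\label{overlap}
\Tr[a(P)b(R)]=\sum_{i,j}\nu_{ij}\,a(p_i)b(r_j).
\end{equation}
Petz's $f$-divergence \cite{pet} is
\[
C_f(P\|R)=\sum_{i,j}\nu_{ij}\,r_j\,f\!\left(\frac{p_i}{r_j}\right).
\]
Let $\phi_t\geqslant0$ be given by $\phi_t''(y)=y^{t-2}$ and
$\phi_t(1)=\phi_t'(1)=0$, and put $\Phi_t=C_{\phi_t}$. Then
\begin{align*}
\Phi_t(P\|R)&=\frac{\Tr\left[P^tR^{1-t}-tP-(1-t)R\right]}{t(t-1)},
\qquad t\neq0,1,\\
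\Phi_1(P\|R)&=\Phi_0(R\|P)=\Tr\left[P\ln P-P\ln R-P+R\right].
\end{align*}

The next property is the matrix form of Sibson's identity for the
information radius \cite{sib}; see \cite{sra2}.

\begin{property}\label{radius}
For $t\in\mathbb{R}$ and $P,Q,R\in\mathbb{P}_n$,
\begin{equation}\label{sibson}
\frac12\left[\Phi_t(P\|R)+\Phi_t(Q\|R)\right]=D_t+\Phi_t(M_t\|R).
\end{equation}
Hence $D_t\geqslant0$ is the minimum of the left side over $R$, and it
is attained at $R=M_t$.
\end{property}

\begin{proof}
In the trace formulas above, substitute $P^t+Q^t=2M_t^t$ if $t\neq0$,
and $\ln P+\ln Q=2\ln M_0$ if $t=0$.
\end{proof}

\begin{property}\label{mono}
The function $t\mapsto m_t$ is non-decreasing on $\mathbb{R}$, and
$t\mapsto tD_t$ is non-decreasing on $(0,\infty)$.
\end{property}

\begin{proof}
For $y\neq1$ the function $\ell_t(y)=\int_1^y z^{t-1}dz$ is strictly
increasing in $t$. We have
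\begin{equation}\label{ell}
(t-1)\phi_t(y)=\ell_t(y)-(y-1),\qquad
t\phi_t(y)=y\,\ell_{t-1}(y)-(y-1).
\end{equation}
Take the minimum over $R$ in (\ref{sibson}). It follows that $tD_t$ is
non-decreasing for $t>0$, that $(t-1)D_t$ is non-decreasing for
$t\geqslant1$, and that $(1-t)D_t$ is non-increasing for
$t\leqslant1$. Since $m_t-m_1=(t-1)D_t$, both claims follow.
\end{proof}

All our counterexamples come from one family in $\Gamma_2$. For
$0<\varepsilon<1$ and $0<\delta\leqslant\frac12$, let $P$ and $Q$ be
the two matrices
\begin{equation}\label{family}
\frac{1}{1+\varepsilon}\,U_\pm
\begin{pmatrix}1&0\\0&\varepsilon\end{pmatrix}U_\pm^{*},
\qquad
U_\pm=\begin{pmatrix}\sqrt{1-\delta}&\mp\sqrt\delta\\
\pm\sqrt\delta&\sqrt{1-\delta}\end{pmatrix}.
\end{equation}
The off-diagonal entries cancel in $P^t+Q^t$ and in $\ln P+\ln Q$.
Therefore
\begin{align*}
(1+\varepsilon)\,m_t&=(1-\delta+\delta\varepsilon^t)^{1/t}
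+(\delta+(1-\delta)\varepsilon^t)^{1/t},\qquad t\neq0,\\
(1+\varepsilon)\,m_0&=\varepsilon^{\delta}+\varepsilon^{1-\delta},\\
I&=\eta\!\left(\frac{\varepsilon+\delta(1-\varepsilon)}{1+\varepsilon}\right)
-\eta\!\left(\frac{\varepsilon}{1+\varepsilon}\right),
\end{align*}
where $\eta(x)=-x\ln x-(1-x)\ln(1-x)$. We need three limits of these
formulas.

\begin{example}\label{ex1}
Fix $\varepsilon$. Differentiation at $\delta=0$ gives, for every
real $t$,
\begin{equation}\label{local}
\lim_{\delta\to0}\frac{(1+\varepsilon)D_t}{\delta}
=\ell_t(\varepsilon)\,\ell_{1-t}(\varepsilon)>0 .
\end{equation}
Thus $(1+\varepsilon)M_{s,t}/\delta\to\sigma_s-\sigma_t$, where
\[
\sigma_t=\frac{\varepsilon^t+\varepsilon^{1-t}-1-\varepsilon}{t}
\quad(t\neq0),\qquad \sigma_0=(1-\varepsilon)\ln\varepsilon .
\]
The quantity $\sigma_t$ is non-decreasing in $t$, as $m_t$ is. So for
$s>1$ and $t<s$,
\begin{equation}\label{growth}
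\sigma_s-\sigma_t\geqslant\sigma_s-\sigma_{\max\{t,1\}}
\sim\varepsilon^{1-s}/s\qquad(\varepsilon\to0).
\end{equation}
\end{example}

\begin{example}\label{ex2}
Fix $\tau<0$, take $\delta=\varepsilon^{-\tau}$ and let
$\varepsilon\to0$. Then $m_t\to0$ for $t<\tau$, $m_t\to1$ for
$t>\tau$, and $I\to0$.
\end{example}

\begin{example}\label{ex3}
Fix $\delta$ and let $\varepsilon\to0$. Then $m_t\to0$ for
$t\leqslant0$, $m_t\to(1-\delta)^{1/t}+\delta^{1/t}$ for $t>0$, and
$I\to\eta(\delta)$. For $t>0$ the limit of $m_t$ equals $2^{1-1/t}$
when $\delta=\frac12$, and it tends to $1$ as $\delta\to0$.
\end{example}

\section{Bounds on Mean Divergence Measures}

Put
\[
N_t=|m_t-m_1|=|t-1|\,D_t .
\]
Clearly $M_{u,v}\leqslant N_u+N_v$. This section shows that for $u>0$
only a constant factor is lost in this bound, whatever the dimension.

\begin{theorem}\label{bound}
If $u>v$ and $u>0$, then $N_u+N_v\lesssim M_{u,v}$.
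\end{theorem}

The difficult case is $0<v<u<1$. For numbers, the quotient $p/M_v(p,q)$
is bounded. For matrices, an eigenvector of $P$ with a large eigenvalue
may overlap an eigenvector of $M_v$ with a very small one. The first of
two propositions controls these overlaps. Let
\[
\psi(z)=\min\{1,(z-1)^2\}.
\]

\begin{proposition}\label{tail}
Let $X,W\in\mathbb{P}_n$ have eigenvalues $x_i$, $w_j$ and overlaps
$\nu_{ij}$, and suppose that $X\leqslant2W$. Then for every
$\kappa>0$,
\begin{equation}\label{taileq}
\sum_{x_i>8w_j}\nu_{ij}\,x_i^\kappa\leqslant
\frac{4}{4^{-\kappa}-8^{-\kappa}}
\sum_{i,j}\nu_{ij}\,w_j^\kappa\,\psi\!\left(\frac{x_i}{w_j}\right).
\end{equation}
\end{proposition}

\begin{proof}
Fix $\lambda>0$ and put $k(z)=\min\{z,4\lambda\}$. Let $E$ be the
spectral projection of $X$ for $(4\lambda,\infty)$, let $F$ be that of
$W$ for $(0,\lambda]$, and let $F'=1-F$. Then
\[
0\leqslant Fk(X)F\leqslant FXF\leqslant2FWF\leqslant2\lambda
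\]
and
\[
4\lambda\,EF=Ek(X)F=(EF)\bigl(Fk(X)F\bigr)+EF'k(X)F .
\]
Take Hilbert-Schmidt norms. Since $F'k(W)F=0$, we obtain
\[
2\lambda\|EF\|_2\leqslant\|F'k(X)F\|_2
\leqslant\|F'(k(X)-k(W))\|_2 .
\]
In terms of the two eigenbases this says
\begin{equation}\label{level}
4\lambda^2\sum_{w_j\leqslant\lambda<x_i/4}\nu_{ij}
\leqslant\sum_{w_j>\lambda}\nu_{ij}\,\bigl(k(x_i)-k(w_j)\bigr)^2 .
\end{equation}
As $k(z)$ is non-decreasing and $k(z)/z$ is non-increasing, we have
$|k(x)-k(w)|\leqslant k(w)\,|x/w-1|$. Together with
$0<k\leqslant4\lambda$ this gives
$(k(x)-k(w))^2\leqslant16\lambda^2\psi(x/w)$. So (\ref{level}) implies
\[
\sum_{w_j\leqslant\lambda<x_i/4}\nu_{ij}
\leqslant4\sum_{w_j>\lambda}\nu_{ij}\,\psi(x_i/w_j).
\]
Integrating against $\kappa\lambda^{\kappa-1}d\lambda$ over
$(0,\infty)$, we get
\[
\sum_{x_i>4w_j}\nu_{ij}\left[(x_i/4)^\kappa-w_j^\kappa\right]
\leqslant4\sum_{i,j}\nu_{ij}\,w_j^\kappa\,\psi(x_i/w_j).
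\]
Every bracket on the left is positive, and it exceeds
$(4^{-\kappa}-8^{-\kappa})x_i^\kappa$ when $x_i>8w_j$. This proves
(\ref{taileq}).
\end{proof}

\begin{proposition}\label{small}
If $0<v<u\leqslant1$, then $N_v\lesssim M_{u,v}$.
\end{proposition}

\begin{proof}
Let $R=M_v(P,Q)$ and $g=\ell_u-\ell_v$. By (\ref{ell}),
$g=(1-v)\phi_v-(1-u)\phi_u$. The matrix $R$ attains the minimum in
Property \ref{radius} for the order $v$, and gives an upper bound for
the order $u$. Hence
\begin{equation}\label{low}
M_{u,v}=(1-v)D_v-(1-u)D_u\geqslant
\frac12\left[C_g(P\|R)+C_g(Q\|R)\right].
\end{equation}

The functions $g(y)$, $\phi_v(y)$ and $\psi(y^v)$ are continuous and
positive for $y\neq1$. Each has a zero of exact order two at $y=1$ and
a finite positive limit at $y=0$. As $y\to\infty$, we have
$g(y)\to\infty$ and $\phi_v(y)=O(y)$. So there are constants
$c_1,c_2$, depending only on $u$ and $v$, with
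\[
\psi(y^v)\leqslant c_1\,g(y),\qquad
\phi_v(y)\leqslant c_2\left[\psi(y^v)+y\,\mathbf{1}_{\{y^v>8\}}\right].
\]

Apply Proposition \ref{tail} to $X=P^v$, $W=R^v=(P^v+Q^v)/2$ and
$\kappa=1/v$, and let $c_3$ be the constant in (\ref{taileq}). Then
\[
\Phi_v(P\|R)\leqslant c_2(1+c_3)\sum_{i,j}\nu_{ij}\,r_j\,
\psi\bigl((p_i/r_j)^v\bigr)\leqslant c_1c_2(1+c_3)\,C_g(P\|R).
\]
The same holds with $Q$ in place of $P$. Averaging and using
(\ref{low}), we get $N_v\leqslant D_v\leqslant c_1c_2(1+c_3)M_{u,v}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bound}]
If $v\geqslant1$, then $N_v\leqslant N_u=(u-1)D_u$, and
$vD_v\leqslant uD_u$ gives
\[
M_{u,v}=(u-1)D_u-(v-1)D_v\geqslant\frac{u-v}{v}\,D_u .
\]
If $v<1<u$, then $M_{u,v}=N_u+N_v$. Finally let $0<u\leqslant1$, and
choose $w$ with $\max\{v,0\}<w<u$. By Proposition \ref{small},
\[
N_u\leqslant N_v=N_w+M_{w,v}\lesssim M_{u,w}+M_{w,v}=M_{u,v}.\qedhere
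\]
\end{proof}

\section{Inequalities among Mean Divergence Measures}

\subsection*{5.1. The orders $t$ and $1-t$}
By (\ref{local}), the measures $D_t$ and $D_{1-t}$ have the same
leading term on the family (\ref{family}). Their difference
nevertheless has a fixed sign.

\begin{theorem}\label{dual}
For $t>\frac12$ and all $P,Q\in\mathbb{P}_n$,
\begin{equation}\label{dualeq}
D_t(P\|Q)\leqslant D_{1-t}(P\|Q),
\end{equation}
with equality only if $P=Q$. The right side cannot be multiplied by a
constant less than $1$, even on $\Gamma_2$.
\end{theorem}

We shall derive this from an exact formula for the difference. For a
smooth convex function $f$ on $(0,\infty)$, the \textit{Bregman} and
\textit{Jensen divergences} are
\begin{align*}
B_f(W,X)&=\Tr\left[f(W)-f(X)-f'(X)(W-X)\right],\\
J_f(X,Y)&=\Tr\left[\frac{f(X)+f(Y)}{2}-f\left(\frac{X+Y}{2}\right)\right].
\end{align*}
For $f=-\ln$ the first of them becomes
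\[
L(W,X)=\Tr(X^{-1}W)-n-\ln\det(X^{-1}W).
\]
This is the sum of $z-1-\ln z$ over the eigenvalues $z$ of
$X^{-1/2}WX^{-1/2}$. So it is positive unless $W=X$.

The reduction to shifted determinants in the next proof is the device
used for the triangle inequality by Virosztek \cite{vir} and Sra
\cite{sra2}. We combine it with (\ref{AH}), which amounts to the known
invariance of $J_{-\ln}$ under inversion \cite{sra1}.

\begin{proposition}\label{identity}
Let $f''(x)=\int_{[0,\infty)}(x+\lambda)^{-2}d\mu(\lambda)<\infty$ for
$x>0$, where $\mu$ is a positive measure. Then for
$X,Y,W\in\mathbb{P}_n$,
\begin{multline}\label{ident}
\frac12\left[B_f(W,X)+B_f(W,Y)\right]-J_f(X,Y)\\
=\int L\bigl(W+\lambda,\,H(X+\lambda,Y+\lambda)\bigr)\,d\mu(\lambda).
\end{multline}
\end{proposition}

\begin{proof}
First take $f=-\ln$, and write $H=H(X,Y)$, $A=A(X,Y)$. Since
$X^{-1}+Y^{-1}=2H^{-1}$, we have
\begin{align*}
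\frac12\left[L(W,X)+L(W,Y)\right]
&=L(W,H)+\frac12\ln\det(XY)-\ln\det H\\
&=L(W,H)+\ln\det A-\frac12\ln\det(XY)\\
&=L(W,H)+J_{-\ln}(X,Y),
\end{align*}
where the second line uses (\ref{AH}). Adding $\lambda$ to $X$, $Y$
and $W$ gives (\ref{ident}) for $f_\lambda(x)=-\ln(x+\lambda)$, that
is, for a unit mass at $\lambda$.

For general $f$, (\ref{overlap}) and Taylor's formula give
\[
B_f(W,X)=\sum_{i,j}\nu_{ij}\int_{x_i}^{w_j}(w_j-z)f''(z)\,dz .
\]
Hence $B_f=\int B_{f_\lambda}\,d\mu(\lambda)$ by Tonelli's theorem.
Because $J_f(X,Y)=\frac12[B_f(X,A)+B_f(Y,A)]$, we also have
$J_f=\int J_{f_\lambda}\,d\mu(\lambda)$. These integrals are finite,
and (\ref{ident}) follows by integration.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dual}]
Put $\kappa=1/t\in(0,2)$, $R=M_{1-t}(P,Q)$ and
\[
X=P^t,\qquad Y=Q^t,\qquad W=R^t .
\]
Let $f(x)=x^\kappa/(1-t)$ if $t\neq1$, and $f(x)=x\ln x$ if $t=1$.
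Substitution in the definitions gives
\begin{gather*}
J_f(X,Y)=D_t,\\
B_f(W,X)=\Phi_{1-t}(P\|R),\qquad B_f(W,Y)=\Phi_{1-t}(Q\|R).
\end{gather*}
By Property \ref{radius}, the left side of (\ref{ident}) is therefore
$D_{1-t}-D_t$. Since $0<\kappa<2$, Euler's beta integral gives
\[
f''(x)=\kappa^2x^{\kappa-2}
=c_\kappa\int_0^\infty\frac{\lambda^{\kappa-1}\,d\lambda}{(x+\lambda)^2},
\qquad c_\kappa=\frac{\kappa^2}{\Gamma(\kappa)\Gamma(2-\kappa)}>0 .
\]
So Proposition \ref{identity} applies, and
\begin{equation}\label{gap}
D_{1-t}-D_t=c_\kappa\int_0^\infty
L\bigl(W+\lambda,\,H(X+\lambda,Y+\lambda)\bigr)\,
\lambda^{\kappa-1}d\lambda\geqslant0 .
\end{equation}

If equality holds, the continuous integrand vanishes for all
$\lambda>0$. With $A=(X+Y)/2$ and $K=(X-Y)/2$, this means by
(\ref{AH}) that $K(A+\lambda)^{-1}K=A-W$ for all $\lambda>0$. Letting
$\lambda\to\infty$ shows that both sides are zero. Hence $K=0$ and
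$P=Q$. Finally, $D_t/D_{1-t}\to1$ in Example \ref{ex1}.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] By Property \ref{radius}, $D_t$ is the minimum over $R$ of
the average of $\Phi_t(P\|R)$ and $\Phi_t(Q\|R)$. The measure $D_{1-t}$
is the same minimum with the arguments of $\Phi_t$ exchanged. So for
$t>\frac12$ the information radius of two equally weighted matrices is
at most the reversed radius.
\item[(ii)] The case $t=2$ of (\ref{dualeq}) is elementary. It follows
by taking $R=A$ in (\ref{sibson}).
\end{itemize}
\end{remark}

\subsection*{5.2. Arbitrary orders}
We can now compare any two mean divergence measures.

\begin{theorem}\label{class}
For real numbers $s>t$ and $u>v$, the following are equivalent:
\begin{itemize}
\item[(a)] $M_{s,t}\lesssim M_{u,v}$;
\item[(b)] $M_{s,t}\leqslant c\,M_{u,v}$ on $\Gamma_2\times\Gamma_2$
for some constant $c$;
\item[(c)] the orders satisfy the three conditions
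\begin{gather}
t>0\quad\text{or}\quad v\leqslant t,\label{c1}\\
u>0\quad\text{or}\quad s\leqslant u,\label{c2}\\
s\leqslant\max\{1,\,u,\,1-v\}.\label{c3}
\end{gather}
\end{itemize}
\end{theorem}

It is clear that (a) implies (b). The other two implications are the
next two propositions.

\begin{proposition}
Statement {\rm(b)} implies {\rm(c)}.
\end{proposition}

\begin{proof}
Suppose that (\ref{c1}) fails, so $t\leqslant0$ and $t<v$. If $t<0$,
use Example \ref{ex2} with $t<\tau<\min\{s,v,0\}$. If $t=0$, use
Example \ref{ex3} and then let $\delta\to0$. In both cases
$M_{s,t}\to1$ and $M_{u,v}\to0$.

Suppose that (\ref{c2}) fails, so $u\leqslant0$ and $u<s$. If
$s\leqslant0$, use Example \ref{ex2} with $\max\{t,u\}<\tau<s$. If
$s>0$, use Example \ref{ex3} with $\delta=\frac12$. In both cases
$M_{s,t}$ has a positive limit and $M_{u,v}\to0$.

Suppose that (\ref{c3}) fails, so $s>b$, where $b=\max\{1,u,1-v\}$. By
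Example \ref{ex1}, statement (b) gives
$\sigma_s-\sigma_t\leqslant c(\sigma_u-\sigma_v)$ for all
$\varepsilon$. Both $u$ and $v$ lie in $[1-b,b]$, so
$\sigma_u-\sigma_v=O(\varepsilon^{1-b}\ln(1/\varepsilon))$ as
$\varepsilon\to0$. This contradicts (\ref{growth}).
\end{proof}

\begin{proposition}
Statement {\rm(c)} implies {\rm(a)}.
\end{proposition}

\begin{proof}
If $u\leqslant0$, then (\ref{c2}) and (\ref{c1}) give
$v\leqslant t<s\leqslant u$, and so $M_{s,t}\leqslant M_{u,v}$.

Let $u>0$. We have $M_{s,t}\leqslant N_s+N_t$. By Theorem \ref{bound},
it is enough to show that $N_r\lesssim N_u+N_v$ for $r=s$ and for
$r=t$. As $N_1=0$, conditions (\ref{c1}) and (\ref{c3}) leave four
cases. Property \ref{mono} is used in each.
\begin{itemize}
\item[(i)] If $v\leqslant r\leqslant0$, then $N_r\leqslant N_v$.
\item[(ii)] If $0<r<1$, choose $w\neq1$ with $\max\{v,0\}<w<u$. Then
$N_w\leqslant N_u+N_v$. We have $N_r\leqslant N_w$ when $w\leqslant r$,
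and $rD_r\leqslant wD_w$ when $w>r$. Either way $N_r\lesssim N_w$.
\item[(iii)] If $1<r\leqslant u$, then $N_r\leqslant N_u$.
\item[(iv)] If $1<r\leqslant1-v$, then Theorem \ref{dual} gives
\[
N_r=(r-1)D_r\leqslant(r-1)D_{1-r}=\frac{r-1}{r}\,N_{1-r}\leqslant N_v .
\]
\end{itemize}
This proves the proposition, and with it Theorem \ref{class}.
\end{proof}

\section{Comparison with the Jensen-Shannon Divergence}

The measure $I$ is not itself a difference of two means. Its place
among them is as follows.

\begin{theorem}\label{js}
For $P,Q\in\Gamma_n$,
\begin{equation}\label{Ih}
I(P\|Q)\leqslant h(P\|Q)=1-\Tr\exp\left(\frac{\ln P+\ln Q}{2}\right),
\end{equation}
with equality only if $P=Q$. Moreover, for $s>t$,
\begin{itemize}
\item[(i)] $I\lesssim M_{s,t}$ if and only if $s>1$ or $t\leqslant0<s$;
\item[(ii)] $M_{s,t}\lesssim I$ if and only if $0<t<s\leqslant1$.
\end{itemize}
\end{theorem}

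\begin{proof}
Inequality (\ref{Ih}) is Theorem \ref{dual} for $t=1$.

(i) If $s>1$, then $I\leqslant sD_s=\frac{s}{s-1}N_s$. If
$t\leqslant0<s$, then $I\leqslant N_0\leqslant N_t$ by (\ref{Ih}). In
both cases Theorem \ref{bound} gives $I\lesssim M_{s,t}$. Two cases
remain. If $s\leqslant0$, Example \ref{ex3} with $\delta=\frac12$ has
$I\to\ln2$ and $M_{s,t}\to0$. If $0<t<s\leqslant1$, then in Example
\ref{ex1} the difference $\sigma_s-\sigma_t$ stays bounded as
$\varepsilon\to0$, while the limit (\ref{local}) for $I$ is
$(1-\varepsilon)\ln(1/\varepsilon)$.

(ii) If $0<t<s\leqslant1$, then
$M_{s,t}\leqslant(1-t)D_t\leqslant\frac{1-t}{t}I$. If $s>1$, the
growth in (\ref{growth}) is faster than $\ln(1/\varepsilon)$, so no
constant works. If $t<0$, use Example \ref{ex2} with
$t<\tau<\min\{s,0\}$. If $t=0$, use Example \ref{ex3} and then let
$\delta\to0$. In these last two cases $M_{s,t}\to1$ and $I\to0$.
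\end{proof}

\begin{remark}
Taneja \cite{tan} found that, for probability distributions, $I$ and
$\frac12M_{SG}$ are numerically close but not ordered. For density
matrices we have $I\leqslant h\leqslant M_{SG}$, while the ratios
$h/I$ and $M_{SG}/h$ are both unbounded on $\Gamma_2$.
\end{remark}

\section{Linear Inequalities for the Four Classical Means}

For the orders $-1,0,1,2$ we can also give all the best constants.
Each of the six differences in (\ref{basic}) is a sum of some of
$M_{GH}$, $M_{AG}$ and $M_{SA}$, so it is enough to treat these three.

\begin{theorem}\label{five}
For all $P,Q\in\Gamma_n$,
\begin{gather}
M_{GH}\geqslant0,\qquad M_{AG}\geqslant0,\qquad M_{SA}\geqslant0,
\label{g1}\\
M_{SA}\leqslant\tfrac12M_{GH}+\tfrac12M_{AG},\label{g2}\\
M_{SA}\leqslant(2-\sqrt2)\,M_{GH}+(\sqrt2-1)\,M_{AG}.\label{g3}
\end{gather}
Conversely, every inequality
$\alpha M_{GH}+\beta M_{AG}+\gamma M_{SA}\geqslant0$ that holds on
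$\Gamma_2\times\Gamma_2$ is a nonnegative combination of these five.
\end{theorem}

\begin{proof}
The inequalities (\ref{g1}) restate (\ref{basic}), and (\ref{g2}) is
$D_2\leqslant D_{-1}$. The rest is proved in three steps.

(i) \textit{Reduction of (\ref{g3}) to numbers.} We must show that
\begin{equation}\label{g3b}
m_2\leqslant\sqrt2\,m_1+(3-2\sqrt2)\,m_0-(2-\sqrt2)\,m_{-1}.
\end{equation}
Let $K=(P-Q)/2$, and let $Z=A^{-1/2}KA^{-1/2}$ have the spectral
decomposition $\sum_jz_j\Pi_j$. Here $|z_j|<1$. Put
\[
A_j=A^{1/2}\Pi_jA^{1/2},\qquad a_j=\Tr A_j,\qquad g_j=\sqrt{1-z_j^2}.
\]
Then $m_1=\sum_ja_j$, and $m_{-1}=\sum_ja_jg_j^2$ by (\ref{AH}).

The Kubo-Ando geometric mean
$P\#Q=P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$ commutes with
congruences, so $P\#Q=A^{1/2}(1-Z^2)^{1/2}A^{1/2}$. Hiai and Petz
\cite{hip} proved that
$\Tr(P\#Q)\leqslant\Tr\exp\frac12(\ln P+\ln Q)$ for all
$P,Q\in\mathbb{P}_n$. Hence $m_0\geqslant\sum_ja_jg_j$.

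Next, $S^2=A^2+K^2$, so $m_2$ is the trace norm of the $2n\times n$
matrix
\[
\begin{pmatrix}A\\K\end{pmatrix}
=\sum_j\begin{pmatrix}A_j\\z_jA_j\end{pmatrix}.
\]
The triangle inequality gives
$m_2\leqslant\sum_ja_j(1+z_j^2)^{1/2}=\sum_ja_j(2-g_j^2)^{1/2}$. As
$3-2\sqrt2>0$, inequality (\ref{g3b}) will follow from
\begin{equation}\label{scalar}
\sqrt{2-g^2}\leqslant\sqrt2+(3-2\sqrt2)\,g-(2-\sqrt2)\,g^2,
\qquad0\leqslant g\leqslant1 .
\end{equation}

(ii) \textit{Proof of (\ref{scalar}).} Let $f(g)=\sqrt{2-g^2}$. The
quadratic on the right agrees with $f$ at $0$ and at $1$, and its
derivative agrees with $f'$ at $1$. By the error formula for Hermite
interpolation, $f$ minus this quadratic equals
$\frac16f'''(\xi)\,g(1-g)^2$ for some $\xi\in[0,1]$. Finally,
$f'''(\xi)=-6\xi(2-\xi^2)^{-5/2}\leqslant0$.

(iii) \textit{The converse.} On the family (\ref{family}), suitable
positive multiples of the vector $(M_{GH},M_{AG},M_{SA})$ have the
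following limits.
\begin{center}
\smallskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|l|}
\hline
Limit taken & Vector & Consequence\\
\hline
Example \ref{ex2}, $\tau=-\frac12$ & $(1,0,0)$ & $\alpha\geqslant0$\\
\hline
Example \ref{ex3}, then $\delta\to0$ & $(0,1,0)$ & $\beta\geqslant0$\\
\hline
Example \ref{ex3}, $\delta=\frac12$ & $(0,1,\sqrt2-1)$ &
$\beta+(\sqrt2-1)\gamma\geqslant0$\\
\hline
Example \ref{ex1}, then $\varepsilon\to0$ & $(2,0,1)$ &
$2\alpha+\gamma\geqslant0$\\
\hline
Example \ref{ex1}, then $\varepsilon\to1$ & $(1,1,1)$ &
$\alpha+\beta+\gamma\geqslant0$\\
\hline
\end{tabular}
\smallskip
\end{center}
For the last two rows, multiply
$(\sigma_0-\sigma_{-1},-\sigma_0,\sigma_2)$ by $2\varepsilon$ and by
$(\ln\varepsilon)^{-2}$ respectively.

If $\gamma\geqslant0$, the given inequality is a nonnegative
combination of (\ref{g1}). Otherwise we may take $\gamma=-1$. Then
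$\alpha\geqslant\frac12$, $\beta\geqslant\sqrt2-1$ and
$\alpha+\beta\geqslant1$. Put $\alpha_0=\min\{\alpha,2-\sqrt2\}$. The
inequality $M_{SA}\leqslant\alpha_0M_{GH}+(1-\alpha_0)M_{AG}$ is a
convex combination of (\ref{g2}) and (\ref{g3}). Since
$\alpha\geqslant\alpha_0$ and $\beta\geqslant1-\alpha_0$, adding
multiples of (\ref{g1}) gives the required inequality.
\end{proof}

\begin{remark}
\begin{itemize}
\item[(i)] Both inequalities in
$M_{SA}\leqslant\frac13M_{SH}\leqslant\frac14\Delta$ are equivalent to
(\ref{g2}), so they hold for density matrices. By Theorem \ref{class},
the first and fourth links of (\ref{chain}) fail with any constant
because of (\ref{c1}), and the fifth fails because of (\ref{c3}).

\item[(ii)] Using $P\#Q$ in place of $G$ does not restore
(\ref{chain}). The fourth link would then read
$1+\Tr(P\#Q)\leqslant m_2+m_{-1}$. In the family (\ref{family}) the
matrix $Z$ has zero diagonal, so $Z^2$ is scalar and
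$\Tr(P\#Q)=\sqrt{m_{-1}}$. For $\delta=\varepsilon\to0$ we have
$m_{-1}\to\frac12$ and $m_2\to1$, whereas $1+1/\sqrt2>3/2$.

\item[(iii)] For general orders, Theorem \ref{class} decides whether a
constant exists. We have not determined its best value beyond the
cases covered by Theorems \ref{dual} and \ref{five}.
\end{itemize}
\end{remark}

\end{document}
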